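# Truncated Lyapunov Level Sets for Linear Systems and Small-Torque Attitude Control: A Dimension-Free Comparison with Invariant Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference governor can be made much faster by letting a Lyapunov level set cross the constraints and using Nagumo's theorem to certify the admissible part. This paper determines how much of that gain is out of reach for ordinary quadratic level sets. Consider a stable linear time-invariant system with a quadratic Lyapunov function and a symmetric convex constraint on $m$ outputs. We show that every invariant truncated level set lies between an invariant ellipsoid and its dilation by $2m+1$. The factor is sharp, and it depends neither on the number of states nor on the number of faces of the constraint. For a linearized rigid spacecraft under proportional-derivative control, with torque bounds along the principal axes, the sharp factor is $2+\sqrt3$ and the ellipsoid has a closed form. Both upper bounds extend, with an arbitrarily small loss, to the nonlinear rigid spacecraft when the torque limits are sufficiently small.

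## I. Introduction

The speed of a spacecraft slew is often set by the available torque. An Explicit Reference Governor (ERG) [2], [3] enforces torque limits by moving the reference slowly enough that the tracking error stays in an admissible invariant set. The size of that set therefore limits the slew rate. Three families of sets are relevant here: maximal admissible sets, Lyapunov level sets, and truncated level sets.

Maximal admissible sets [4], [5] contain every state that is safe for a frozen reference. They are not conservative, but in continuous time they seldom have a simple description.

Lyapunov level sets need only one scalar test, and for linear systems the Lyapunov function can be adapted to the constraints [6]. Their conservatism can grow with the order $n$ of the system. An example with widely separated poles in [7] makes the ellipsoidal bound on the impulse response too large by a factor approaching $2n-1$. Recently, Li and Zhou [8] proved that the worst ratio between the best quadratic bound and the Euclidean transient peak is $2(d-1)$, where $d\ge2$ is the degree of the minimal polynomial.

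Truncated level sets are intersections of a level set with the constraints. They go back at least to the semi-ellipsoidal sets of O'Dell [9]. Nicotra, Liao-McPherson, Burlion and Kolmanovsky [1] applied this construction to the energy of a spacecraft under torque saturation, and reported a response two orders of magnitude faster than with the largest admissible energy level set.

That comparison keeps the Lyapunov function fixed. In this paper we ask whether the gain requires the truncation, or whether another quadratic Lyapunov function would have delivered it. To our knowledge the question has not been considered. We prove three results.

(i) For a stable linear system with a symmetric convex constraint on $m$ outputs, a correction of rank at most $m$ to the quadratic Lyapunov function recovers the truncated set within the sharp factor $2m+1$. With three torques the factor is at most $7$, for any number of flexible modes or controller states and any symmetric convex actuator envelope.

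(ii) For the linearized closed loop of [1], with torque bounds along the principal axes, the correction is explicit and the sharp factor is $2+\sqrt3$. With the data of [1], truncation multiplies the admissible steady slew rate of the linearized model by about $121$. At most a factor $3.74$ of this needs the truncation.

(iii) For the nonlinear rigid spacecraft with sufficiently small torque limits, any factor above $7$ is valid. In the principal-axis case, any factor above $2+\sqrt3$ is valid.

The main new step removes the dependence on the order. We show that invariance of a truncated set forces the constrained output to be a transient of order $m$ plus a remainder that the original Lyapunov function already controls. To estimate the transient we adapt the method of [8], which combines a singular dual certificate, a lossless realization, and an inequality of Boyd and Doyle [10]. Our general lower bound uses the separation of time scales found in [7], [8].

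## II. Preliminaries

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. A *body* is a compact convex set $\mathcal K=-\mathcal K$ with nonempty interior. It is the unit ball of a norm $|\cdot|_{\mathcal K}$, and its support function is $\sigma_{\mathcal K}(\nu)=\max_{y\in\mathcal K}\nu^Ty$. *Invariant* always means forward invariant.

An *ellipsoid* is a set $\{x\mid x^TQx\le1\}$ with $Q\succ0$. It is invariant for $\dot x=Ax$ if and only if $A^TQ+QA\preceq0$. In that case it is mapped into itself by every Cayley transform

$$\Phi_s=(A+sI)(A-sI)^{-1},\qquad s>0, \tag{1}$$

because $(A+sI)^TQ(A+sI)-(A-sI)^TQ(A-sI)=2s(A^TQ+QA)$.

## III. Modeling and Problem Statement

**Spacecraft.** Let $(q_R,q_I)$ be the unit quaternion of the attitude error, and let $\omega$ be the angular velocity. For a frozen reference, the proportional-derivative loop of [1] has the form

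$$2\dot q_I=q_R\omega+q_I\times\omega,\qquad J\dot\omega=-\omega\times J\omega+\tau,\qquad \tau=-k_Pq_I-k_D\omega, \tag{2}$$

with $J\succ0$ and $k_P,k_D>0$. The sign convention for $q_I\times\omega$ plays no role below. The energy

$$V=2k_P(1-q_R)+\tfrac12\omega^TJ\omega$$

is nonincreasing. Where $V<2k_P$ we have $q_R>0$, and we use the coordinates $x=(q_I,\omega)$. The linearized loop and its energy are

$$2\dot q_I=\omega,\qquad J\dot\omega=\tau=-k_Pq_I-k_D\omega,\qquad x^TPx=k_P|q_I|^2+\tfrac12\omega^TJ\omega. \tag{3}$$

**General linear loop.** We consider $\dot x=Ax$ in $\mathbb R^n$ with the constraint $Cx\in\mathcal T$. Here $A$ is Hurwitz, $C\in\mathbb R^{m\times n}$ has rank $m\ge1$, and $\mathcal T\subset\mathbb R^m$ is a body. Given $P\succ0$ with $A^TP+PA\preceq0$ and a threshold $\Gamma>0$, the truncated level set is

$$\mathcal N=\{x\mid x^TPx\le\Gamma,\ Cx\in\mathcal T\}. \tag{4}$$

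**Assumption 1.** The set $\mathcal N$ is invariant. □

The threshold in [1] is chosen to secure this property.

### A. Problem Statement

**Problem 1.** Find the smallest $\gamma$ such that every set (4) satisfying Assumption 1 admits an invariant ellipsoid $\mathcal E$ with

$$\mathcal E\subset\mathcal N\subset\gamma\,\mathcal E. \tag{5}$$

The factor has a direct meaning for slews. The reference rate enters the linearized error dynamics as an additive input. If a rate profile keeps the error in $\mathcal N$, starting from zero, then the same profile divided by $\gamma$ keeps it in $\mathcal E$.

We proceed in two steps. Section IV extracts a transient of order $m$ from the output, and Section V adds a quadratic form in that transient to the Lyapunov function. In both sections we choose coordinates with $P/\Gamma=I$ and put

$$D=-(A+A^T)\succeq0.$$

Then $|x|_{\mathcal N}=\max\{|x|,|Cx|_{\mathcal T}\}$, and Assumption 1 reads

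$$|e^{At}x|_{\mathcal N}\le|x|_{\mathcal N},\qquad t\ge0. \tag{6}$$

## IV. Output Splitting

A *splitting* is a pair $(F,M)$, with $F\in\mathbb R^{n\times m}$ and $M\in\mathbb R^{m\times m}$ Hurwitz, such that $G:=CF$ is symmetric positive definite and

$$AF+FM^T+DC^T=0,\qquad CAF=MG. \tag{7}$$

These equations resemble the optimal projection equations of model reduction [11]. They do not involve $\mathcal T$.

**Proposition 1.** *If $D\succ0$, a splitting exists.*

*Proof.* See Appendix A. ∎

Multiplying the first equation of (7) by $C$ gives

$$MG+GM^T+CDC^T=0. \tag{8}$$

The identity $A+A^T+D=0$, the first equation of (7), and (8) are the blocks of one Lyapunov equation for $\operatorname{diag}(A,M)$. Its solution is

$$\begin{bmatrix}I&F\\F^T&G\end{bmatrix}=\int_0^\infty\begin{bmatrix}e^{At}\\e^{Mt}C\end{bmatrix}D\begin{bmatrix}e^{At}\\e^{Mt}C\end{bmatrix}^Tdt\succeq0. \tag{9}$$

Define

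$$\eta=F^Tx,\qquad L=C-F^T,\qquad \Sigma_0=G-F^TF\succeq0.$$

Transposing (7) and using $A^T=-A-D$ yields $F^TA=MF^T+LD$. Hence

$$Cx=\eta+Lx,\qquad \dot\eta=M\eta+LDx. \tag{10}$$

The same identity gives $MF^TF+F^TFM^T=LDL^T-CDC^T$. Subtracting this from (8), and expanding $LL^T$, we obtain

$$M\Sigma_0+\Sigma_0M^T+LDL^T=0,\qquad LL^T+\Sigma_0=CC^T-G. \tag{11}$$

The level set $|x|\le1$ may extend far beyond the constraint. The next proposition shows that the remainder $Lx$ nevertheless satisfies the constraint on the whole level set.

**Proposition 2.** *Under Assumption 1, every splitting satisfies*

$$\nu^T(CC^T-G)\nu\le\sigma_{\mathcal T}(\nu)^2\qquad\text{for all }\nu\in\mathbb R^m. \tag{12}$$

*Proof.* Let $T=FG^{-1}$, $\Pi=I-FG^{-1}F^T$ and $B=(I-TC)D^{1/2}$. Then $CB=0$ and $C\Pi C^T=CC^T-G$, while (9) gives $0\preceq\Pi\preceq I$. By (7) and (8),

$$A\Pi+\Pi A^T=-D+DC^TT^T+TCD-TCDC^TT^T=-BB^T.$$

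Thus $\Pi$ is the controllability Gramian of $\dot\xi=A\xi+Bu$. Take $\xi(0)=0$ and a continuous input of $L^2$ norm at most one. Since $\Pi\preceq I$, we have $|\xi(t)|\le1$ at all times.

Put $\varphi(t)=|C\xi(t)|_{\mathcal T}$. Whenever $\varphi(t)>1$, we have $\varphi(t)=|\xi(t)|_{\mathcal N}$. At such a time, $CB=0$ and (6) give

$$\varphi(t+s)=|Ce^{As}\xi(t)|_{\mathcal T}+o(s)\le\varphi(t)+o(s),\qquad s\downarrow0.$$

The continuous function $\varphi$ is therefore nonincreasing on every interval where it exceeds one. Since $\varphi(0)=0$, it never exceeds one.

It follows that $\nu^TC\xi(t)\le\sigma_{\mathcal T}(\nu)$. The supremum of the left side over inputs and times is $(\nu^TC\Pi C^T\nu)^{1/2}$, which proves (12). ∎

## V. Corrected Lyapunov Function

The transient $\eta$ must now be measured by a quadratic form compatible with both $M$ and $\mathcal T$.

**Proposition 3.** *Under Assumption 1, every splitting admits $R\succ0$ such that:*

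1. $M^TR+RM\preceq0$;
2. $z^TRz\ge|z|_{\mathcal T}^2$ *for all* $z\in\mathbb R^m$;
3. $\eta^TR\eta\le4m^2$ *for all* $x\in\mathcal N$.

*Proof.* See Appendix B. ∎

The following proposition turns a form in $\eta$ into a Lyapunov function for the full system.

**Proposition 4.** *Given a splitting, let $\Sigma\succ0$ and $\gamma>1$ satisfy:*

1. $M\Sigma+\Sigma M^T+LDL^T\preceq0$;
2. $\nu^T(LL^T+\Sigma)\nu\le\gamma\,\sigma_{\mathcal T}(\nu)^2$ *for all* $\nu$;
3. $\eta^T\Sigma^{-1}\eta\le\gamma-1$ *for all* $x\in\mathcal N$.

*Then $W(x)=|x|^2+\eta^T\Sigma^{-1}\eta$ is nonincreasing along trajectories, and $\mathcal E=\{W\le1/\gamma\}$ satisfies (5).*

*Proof.* Let $p=\Sigma^{-1}\eta$. By (10) and the first condition,

$$\dot W=-x^TDx+2p^TM\Sigma p+2p^TLDx\le-(x-L^Tp)^TD(x-L^Tp)\le0.$$

By the Cauchy–Schwarz inequality and the second condition,

$$(\nu^TCx)^2=(\nu^TLx+\nu^T\eta)^2\le\nu^T(LL^T+\Sigma)\nu\;W(x)\le\gamma\,\sigma_{\mathcal T}(\nu)^2W(x).$$

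Together with $|x|^2\le W(x)$, this gives $\mathcal E\subset\mathcal N$. The third condition gives $W\le\gamma$ on $\mathcal N$, and $\{W\le\gamma\}=\gamma\mathcal E$. ∎

## VI. Main Result

The preceding propositions lead to the solution of Problem 1.

**Theorem 1.** *For the linear loops of Section III, the following hold.*

1. *Under Assumption 1, there is $H\succeq0$ of rank at most $m$ such that $W(x)=x^T(P/\Gamma+H)x$ is nonincreasing along trajectories and $\mathcal E=\{W\le1/(2m+1)\}$ satisfies*
$$\mathcal E\subset\mathcal N\subset(2m+1)\,\mathcal E.$$
2. *For every $m\ge1$ and $0<\gamma<2m+1$, there is a loop satisfying Assumption 1, with $n=m+1$ and $\mathcal T=[-1,1]^m$, for which no invariant ellipsoid satisfies (5). This remains true if $\mathcal E\subset\mathcal N$ is weakened to $|(Cx)_1|\le1$ on $\mathcal E$.*

*Proof.* Suppose first that $D\succ0$. Take a splitting from Proposition 1 and $R$ from Proposition 3, and set

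$$\Sigma=\Sigma_0+2mR^{-1},\qquad\gamma=2m+1.$$

We check the conditions of Proposition 4. The first follows from (11) and $MR^{-1}+R^{-1}M^T\preceq0$. The ellipsoid $z^TRz\le1$ lies in $\mathcal T$, so $\nu^TR^{-1}\nu\le\sigma_{\mathcal T}(\nu)^2$. With (11) and (12), this gives the second condition. The third follows from $\Sigma^{-1}\preceq R/(2m)$. Point 1 therefore holds with $H=F\Sigma^{-1}F^T$.

If $D$ is singular, apply this result to $A-\epsilon I$, which also satisfies (6). The resulting matrices $H_\epsilon$ are bounded, because $W\le2m+1$ on $\mathcal N$. All the asserted properties, including the rank bound, pass to a limit point as $\epsilon\downarrow0$.

Point 2 is proved in Appendix C. ∎

By the last sentence of the theorem, using a separate ellipsoid for each scalar constraint does not improve the worst case.

**Remark 1.** The dynamics must be known. For $0<\epsilon<1$, the set $\{|x|\le1/\epsilon,\ |x_1|\le1\}$ is an invariant truncated level set for both matrices

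$$A_\pm=\begin{bmatrix}-1&\pm\epsilon\\\mp\epsilon&0\end{bmatrix}.$$

If $A_\pm^TQ+QA_\pm\preceq0$ for both signs, the $(2,2)$ entries force $Q_{12}=0$, and the off-diagonal entries then force $Q_{11}=Q_{22}$. Every common invariant ellipsoid is a disc, so (5) requires $\gamma\ge1/\epsilon$. Under model uncertainty, the advantage of truncation is thus unbounded even for $m=1$.

For the spacecraft with principal-axis torque bounds, the whole construction is explicit. Let $J=\operatorname{diag}(J_1,J_2,J_3)$ and $\mathcal T=\prod_{i=1}^3[-\bar\tau_i,\bar\tau_i]$, and define

$$\mu_i=\frac{2k_D^2}{k_PJ_i},\qquad \beta_i=\frac{\mu_i-2+\sqrt{\mu_i^2+4}}{2\mu_i},\qquad g_i=\frac{\mu_i}{\beta_i(1+\mu_i\beta_i)}.$$

**Theorem 2.** *For the linearized loop (3), with $Cx=\tau$ and with $J$ and $\mathcal T$ as above, the following hold.*

1. *The level set $x^TPx\le\Gamma$ satisfies the constraint if and only if $\Gamma\le\Gamma_0$, and $\mathcal N$ is invariant if and only if $\Gamma\le\Gamma_a$, where*
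$$\Gamma_0=\min_i\frac{\bar\tau_i^2}{k_P(1+\mu_i)},\qquad \Gamma_a=\min_i\frac{\bar\tau_i^2(\mu_i^2-\mu_i+1)}{k_P}.$$
2. *For $0<\Gamma\le\Gamma_a$, the function*
$$W=\frac{x^TPx}{\Gamma}+\frac1{1+\sqrt3}\sum_{i=1}^3\frac{g_i^2}{\bar\tau_i^2}\big(k_Pq_{I,i}+\beta_ik_D\omega_i\big)^2 \tag{13}$$
*is nonincreasing, and $\mathcal E=\{W\le2-\sqrt3\}$ satisfies (5) with $\gamma=2+\sqrt3$.*
3. *No smaller factor is valid for all such loops, whichever invariant ellipsoid is used.*

*Proof.* See Appendix D. ∎

For identical axes, $\Gamma_a/\Gamma_0=1+\mu^3$. The gain of truncation over the energy level set thus grows without bound with the damping, while its gain over (13) stays bounded. Cross terms between attitude and rate are classical in attitude control [12]. Equation (13) selects them to fit the torque limits.

The upper bounds carry over to the nonlinear loop in the regime of small torques.

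**Corollary 1.** *Fix $J\succ0$, $k_P,k_D>0$, a body $\mathcal T\subset\mathbb R^3$ and $\gamma>7$. There is $\epsilon_0>0$ with the following property. If $0<\epsilon<\epsilon_0$, $0<\Gamma<2k_P$, and*

$$\mathcal N=\{x\mid V\le\Gamma,\ \tau\in\epsilon\mathcal T\}$$

*is invariant for (2), then some ellipsoid that is invariant for (2) satisfies (5). If $J$ and $\mathcal T$ are as in Theorem 2, the same holds for every $\gamma>2+\sqrt3$.*

*Proof.* See Appendix E. ∎

## VII. Numerical Example

We evaluate Theorem 2 for the data of [1]: $J=\operatorname{diag}(918,920,1365)$, $k_P=918$, $k_D=3672$ and $\bar\tau_i=1$, in SI units. The values come from the formulas for the linearized loop, not from simulation. They are

$$\mu\approx(32.0,\,31.9,\,21.5),\qquad\beta\approx(0.970,\,0.970,\,0.956),\qquad g\approx(1.030,\,1.030,\,1.044),$$

with $\Gamma_0\approx3.30\times10^{-5}$ and $\Gamma_a\approx0.482$.

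During a slew at constant rate, $\tau=0$ and $q_I=-k_D\omega/k_P$. The table gives the largest such rate about the third axis that each set permits.

| Invariant set | Rate (rad/s) | Relative rate |
|---|---|---|
| Energy level set at $\Gamma_0$ | $4.6\times10^{-5}$ | $1$ |
| Level set of (13) with $\Gamma=\Gamma_a$ | $2.5\times10^{-3}$ | $54$ |
| Truncated energy level set at $\Gamma_a$ | $5.6\times10^{-3}$ | $121$ |

The last ratio is consistent with the two orders of magnitude reported in [1]. The single quadratic test $W\le2-\sqrt3$ recovers all but a factor of about $2.2$.

## VIII. Conclusions

For a known stable linear system with a symmetric convex constraint on $m$ outputs, an invariant truncation of a quadratic level set exceeds a suitable invariant ellipsoid by at most the sharp factor $2m+1$. For the linearized principal-axis spacecraft, the sharp factor is $2+\sqrt3$ and the ellipsoid requires no optimization. Most of the gain in the example of [1] can therefore be attributed to the poor fit between the energy and the torque limits. The general construction rests on a fixed-point argument and is not explicit. The nonlinear result covers sufficiently small torque limits and gives no value for $\epsilon_0$.

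## Appendix

### A. Proof of Proposition 1

Consider the linear space of matrices $F$ for which $G=CF$ is symmetric. On its open subset $G\succ0$, define the flow

$$\dot F=AF+FM^T+DC^T,\qquad M=CAFG^{-1}. \tag{14}$$

The vector field is smooth. It is tangent to the space, since $\dot G=MG+GM^T+CDC^T$ is symmetric.

Let $d_0=\lambda_{\min}(CDC^T)>0$. Choose $\delta>0$ with $\delta I\preceq CC^T$ and $2\|CA\|\sqrt\delta<d_0$, and put

$$\mathcal F=\left\{F\ \middle|\ G=G^T\succeq\delta I,\quad \Xi:=\begin{bmatrix}I&F\\F^T&G\end{bmatrix}\succeq0\right\}.$$

This set is closed and convex, and it contains $C^T$. It is bounded, because $|Fv|^2\le v^TGv\le\|C\|\,|Fv|$ for unit vectors $v$.

We show that $\mathcal F$ is invariant under (14). Along a solution, with $\tilde A(t)=\operatorname{diag}(A,M(t))$,

$$\dot\Xi=\tilde A\,\Xi+\Xi\tilde A^T+\begin{bmatrix}I\\C\end{bmatrix}D\begin{bmatrix}I\\C\end{bmatrix}^T.$$

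Variation of constants shows that $\Xi$ remains positive semidefinite. For each unit vector $v$, it follows that

$$v^T\dot Gv=2v^TCAFv+v^TCDC^Tv\ge d_0-2\|CA\|\sqrt{v^TGv}.$$

The right side is positive when $v^TGv\le\delta$. Hence $G\succeq\delta I$ persists, and the solution stays in $\mathcal F$ for all time.

By Brouwer's theorem, the time-$t$ map has a fixed point in $\mathcal F$ for every $t>0$. The vector field averages to zero along the corresponding closed orbit. A limit point of these fixed points as $t\downarrow0$ is therefore an equilibrium of (14). It satisfies (7), and hence (8). Since $G\succ0$ and $CDC^T\succ0$, the matrix $M$ is Hurwitz. ∎

### B. Proof of Proposition 3

Let $\mathcal G(X)=\int_0^\infty e^{Mt}Xe^{M^Tt}dt$. This is a linear bijection of the symmetric $m\times m$ matrices, with inverse $S\mapsto-(MS+SM^T)$. For finite families $x_l\in\mathbb R^n$ and $z_k\in\mathbb R^m$, write

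$$\eta_l=F^Tx_l,\qquad X=\sum_l\eta_l\eta_l^T,\qquad Z=\sum_kz_kz_k^T.$$

Steps 1–4 prove the implication

$$\mathcal G(Z)\preceq\mathcal G(X)\quad\Longrightarrow\quad\sum_k|z_k|_{\mathcal T}^2\le4m^2\sum_l|x_l|_{\mathcal N}^2. \tag{15}$$

Step 5 deduces the proposition from it.

*Step 1: Normalization.* The map $F^T$ is onto, so adding arbitrarily small vectors to the first family makes $X\succ0$. Let $\lambda\le1$ be the largest eigenvalue of $\mathcal G(X)^{-1/2}\mathcal G(Z)\mathcal G(X)^{-1/2}$. By adding small vectors to the second family, we can change $Z$ by any small positive definite matrix. Since $\mathcal G$ is a bijection, we can thus make $\lambda$ positive and simple while changing it arbitrarily little. Now divide the $z_k$ by $\sqrt\lambda$. By continuity, it suffices to prove (15) when $X\succ0$ and

$$S=\mathcal G(X)-\mathcal G(Z)\succeq0$$

has a one-dimensional kernel, spanned by a vector $v$.

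We have $Z-X=MS+SM^T$, so $v^TZv=v^TXv>0$. Scale $v$ so that both equal one. Replace the two families by

$$(v^Tz_k)\,x_l\qquad\text{and}\qquad(v^T\eta_l)\,z_k,$$

both indexed by the pairs $(k,l)$. This preserves $X$, $Z$ and both sums in (15). After relabeling, the families share one index set and satisfy $v^T\eta_k=v^Tz_k$ for every $k$.

*Step 2: A lossless filter of order $m-1$.* Let $\boldsymbol\eta$ and $\mathbf z$ be the matrices with columns $\eta_k$ and $z_k$. Write $S=UU^T$, where $U$ has $m-1$ independent columns spanning $v^\perp$. By Step 1, $\mathbf z=\boldsymbol\eta-Ub$ for some matrix $b$ with columns $b_k$. When $m=1$, these factors are empty and all terms containing them vanish.

Substitution in $Z-X=MS+SM^T$ gives

$$YU^T+UY^T=0,\qquad Y=MU+\boldsymbol\eta b^T-\tfrac12Ubb^T.$$

Multiplying by $v$ shows that $Y^Tv=0$. Hence $Y=U\Omega$, and $\Omega$ is skew-symmetric. With $a=-\Omega-\frac12bb^T$, we get

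$$MU+Ua+\boldsymbol\eta b^T=0,\qquad a+a^T=-bb^T. \tag{16}$$

Since $M$ is Hurwitz and $\|e^{at}\|\le1$, it follows that $U=\int_0^\infty e^{Mt}\boldsymbol\eta b^Te^{at}dt$. Therefore

$$z_k=\eta_k-\sum_l\int_0^\infty h_{lk}(t)\,e^{Mt}\eta_l\,dt,\qquad h_{lk}(t)=b_l^Te^{at}b_k. \tag{17}$$

*Step 3: Two bounds on the filter.* Put

$$p_l^2=\int_0^\infty|e^{a^Tt}b_l|^2dt,\qquad r_k^2=\int_0^\infty|e^{at}b_k|^2dt.$$

By (16), both $\sum_l|e^{a^Tt}b_l|^2$ and $\sum_k|e^{at}b_k|^2$ equal $-\frac d{dt}\|e^{at}\|_F^2$. Thus $\sum_lp_l^2\le m-1$ and $\sum_kr_k^2\le m-1$. Splitting $e^{at}$ into two equal factors, as in [10], the Cauchy–Schwarz inequality gives

$$\int_0^\infty|h_{lk}(t)|\,dt\le2p_lr_k. \tag{18}$$

Next, for continuous $u_k\in L^2([0,\infty);\mathbb R^n)$, define

$$w_k(s)=u_k(s)-\sum_l\int_0^sh_{lk}(t)\,u_l(s-t)\,dt. \tag{19}$$

In matrix form, $\mathbf w=\mathbf u-\chi b$, where $\dot\chi=\chi a+\mathbf ub^T$ and $\chi(0)=0$. Equation (16) gives $\frac d{ds}\|\chi\|_F^2=\|\mathbf u\|_F^2-\|\mathbf w\|_F^2$. Hence

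$$\sum_k\|w_k\|_{L^2}^2\le\sum_k\|u_k\|_{L^2}^2. \tag{20}$$

*Step 4: Comparison with the full system.* Set

$$\Psi(t)=(Ce^{At}-e^{Mt}C)D^{1/2},\qquad u_k(s)=D^{1/2}e^{A^Ts}x_k.$$

The blocks of (9) give $\|u_k\|_{L^2}=|x_k|$, as well as

$$\int_0^\infty\Psi\Psi^Tdt=CC^T-G,\qquad e^{Mt}\eta_k=Ce^{At}x_k-\int_0^\infty\Psi(t+s)u_k(s)\,ds. \tag{21}$$

Inserting the second identity in (17) yields $z_k=z_k'-z_k''$, where

$$z_k'=Cx_k-\sum_l\int_0^\infty h_{lk}(t)\,Ce^{At}x_l\,dt,\qquad z_k''=\int_0^\infty\Psi(s)w_k(s)\,ds,$$

and $w_k$ is given by (19). Let $\rho^2=\sum_l|x_l|_{\mathcal N}^2$. By (6) and (18),

$$|z_k'|_{\mathcal T}\le|x_k|_{\mathcal N}+2r_k\sum_lp_l|x_l|_{\mathcal N},\qquad\text{so}\qquad\Big(\sum_k|z_k'|_{\mathcal T}^2\Big)^{1/2}\le(2m-1)\rho.$$

By the first identity of (21) and Proposition 2, $\nu^Tz_k''\le\sigma_{\mathcal T}(\nu)\|w_k\|_{L^2}$ for all $\nu$. This means $|z_k''|_{\mathcal T}\le\|w_k\|_{L^2}$, and (20) gives $\big(\sum_k|z_k''|_{\mathcal T}^2\big)^{1/2}\le\rho$. Adding the two bounds proves (15).

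*Step 5: Separation.* Fix $\kappa>2m$ and consider

$$\mathcal A=\operatorname{conv}\{zz^T\mid |z|_{\mathcal T}=\kappa\},$$

$$\mathcal B=\operatorname{conv}\{F^Txx^TF\mid x\in\mathcal N\}+\{MS+SM^T\mid S\succeq0\}.$$

Both sets are convex, $\mathcal A$ is compact, and $\mathcal B$ is closed. They are disjoint by (15), since $Z=X+MS+SM^T$ implies $\mathcal G(Z)=\mathcal G(X)-S$. Hence some symmetric $R$ satisfies

$$\sup_{Y\in\mathcal B}\operatorname{tr}(RY)<\min_{Z\in\mathcal A}\operatorname{tr}(RZ).$$

Finiteness of the supremum gives $M^TR+RM\preceq0$. Since $0\in\mathcal B$, the minimum is positive, and we scale $R$ so that it equals $\kappa^2$. Then $z^TRz\ge|z|_{\mathcal T}^2$ for all $z$, and $\eta^TR\eta\le\kappa^2$ on $\mathcal N$. These matrices stay bounded as $\kappa\downarrow2m$, because $F^T\mathcal N$ has nonempty interior. Any limit point has the required properties. ∎

### C. Proof of Theorem 1, Point 2

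For $0<\epsilon<1$, consider the chain

$$\dot x_j=\epsilon^j(x_{j+1}-x_j),\qquad j=1,\dots,m+1,\qquad x_{m+2}:=0,$$

with $Cx=(x_1,\dots,x_m)$. The cube $\mathcal K=[-1,1]^{m+1}$ is invariant. Take $P_0\succ0$ with $A^TP_0+P_0A\prec0$, and set $x^TPx=x_{m+1}^2+\delta\,x^TP_0x$ and $\Gamma=1$. This is a Lyapunov function, so $\mathcal N=\{x^TPx\le1\}\cap\mathcal K$ is invariant. Choose $\delta>0$ so small that $(1-\epsilon)\mathcal K\subset\mathcal N$.

The eigenvalue $-\epsilon^i$ has an eigenvector $v^i$ with $v^i_i=1$, $v^i_j=0$ for $j>i$, and $v^i_j=v^i_{j+1}/(1-\epsilon^{i-j})$ for $j<i$. As $\epsilon\downarrow0$, its first $i$ entries tend to one. Expand the vertex $x^\circ_j=(-1)^{j-1}$ as $x^\circ=\sum_ic_iv^i$. Then

$$c_i\to2(-1)^{i-1}\quad(i\le m),\qquad c_{m+1}\to(-1)^m.$$

Let $\Phi$ be the product of the transforms (1) with $s=\epsilon^{j+1/2}$, $j=1,\dots,m$. It multiplies $v^i$ by

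$$\prod_{j=1}^m\frac{\epsilon^i-\epsilon^{j+1/2}}{\epsilon^i+\epsilon^{j+1/2}}\longrightarrow(-1)^{i-1}.$$

Consequently $(\Phi x^\circ)_1\to2m+1$.

Suppose $\mathcal E$ is an invariant ellipsoid on which $|x_1|\le1$, and $\mathcal N\subset\gamma\mathcal E$. Then $(1-\epsilon)\Phi x^\circ\in\gamma\mathcal E$, so $\gamma\ge(1-\epsilon)(\Phi x^\circ)_1$. For any fixed $\gamma<2m+1$, this fails when $\epsilon$ is small. ∎

### D. Proof of Theorem 2

The axes decouple, so we omit the index $i$ where possible. Put

$$\xi=\Gamma^{-1/2}\big(\sqrt{k_P}\,q_I,\ \sqrt{J/2}\,\omega\big)^T,\qquad d=\sqrt\mu,\qquad \omega_0=\sqrt{k_P/(2J)}.$$

In these coordinates $P/\Gamma=I$, and each axis obeys

$$\dot\xi=\omega_0A_0\xi,\qquad A_0=\begin{bmatrix}0&1\\-1&-d\end{bmatrix},\qquad\tau=-\sqrt{k_P\Gamma}\,y,$$

where $y=c^T\xi$ and $c=(1,d)^T$. The constraint is $|y|\le\bar y:=\bar\tau/\sqrt{k_P\Gamma}$.

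*Point 1.* The unit ball satisfies the constraint exactly when $|c|\le\bar y$ on every axis. This gives $\Gamma_0$.

Next, $\dot y=\omega_0(\xi_2-dy)$. For fixed $y>0$, the quantity $|\xi|^2=(y-d\xi_2)^2+\xi_2^2$ increases with $\xi_2$ on $\xi_2\ge dy$. Its value at $\xi_2=dy$ is $(\mu^2-\mu+1)y^2$.

If $\Gamma\le\Gamma_a$, then $(\mu^2-\mu+1)\bar y^2\ge1$ on every axis. Hence $\dot y<0$ at all points of the unit ball with $y>\bar y$. The ball is invariant, and so by symmetry is $\mathcal N$. If $\Gamma>\Gamma_a$, some axis has a point with $|\xi|<1$, $y=\bar y$ and $\dot y>0$. With the other axes at rest, this point leaves $\mathcal N$.

*Point 2.* The number $\alpha=d\beta$ is the positive root of $d\alpha^2+(2-\mu)\alpha-d=0$. Equivalently, $2\alpha(1+d\alpha)=d(\alpha^2+d\alpha+1)$, so

$$g=\frac{d^3}{\alpha(1+d\alpha)}=\frac{2\mu}{\alpha^2+d\alpha+1}.$$

Let $f=g\,(1,\alpha)^T$ and $D_0=\operatorname{diag}(0,2d)$. Direct substitution gives

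$$A_0f-\alpha f+D_0c=0,\qquad c^Tf=d^3/\alpha>0,\qquad c^TA_0f=-\alpha\,c^Tf.$$

Thus the blocks $F_i=-\sqrt{k_P\Gamma}\,f$ and $M_i=-\omega_0\alpha$ form a splitting, with

$$\eta_i=-g_i(k_Pq_{I,i}+\beta_ik_D\omega_i).$$

Put $\Theta=\operatorname{diag}(\bar\tau_i)$, $\Sigma=(1+\sqrt3)\Theta^2$ and $\gamma=2+\sqrt3$. The matrices $M$, $\Sigma_0$ and $LL^T$ are diagonal, so (11) and (12) give $LL^T+\Sigma_0\preceq\Theta^2$. In particular $\Sigma\succeq\Sigma_0$. Since $M$ is diagonal and negative, the first condition of Proposition 4 follows from (11). The second follows from $\nu^T\Theta^2\nu\le\sigma_{\mathcal T}(\nu)^2$. The third holds because, on $\mathcal N$,

$$|\Theta^{-1}\eta|\le|\Theta^{-1}Cx|+|\Theta^{-1}Lx|\le\sqrt3+1.$$

The resulting function is (13), and $1/\gamma=2-\sqrt3$.

*Point 3.* Take three identical axes, $\Gamma=\Gamma_a$, and $d$ large. Let $p>0$ solve

$$(1+dp)^2+p^2=(\mu^2-\mu+1)/3.$$

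Then $p/d\to1/\sqrt3$ as $d\to\infty$. The point $\xi^\circ=\bar y\,(1+dp,-p)^T$ has $y=\bar y$ and $|\xi^\circ|^2=1/3$. Let $x^i$ be the state equal to $\xi^\circ$ on axis $i$ and zero on the others. All eight states $\pm x^1\pm x^2\pm x^3$ lie in $\mathcal N$.

On each axis, the transform $\Phi=\Phi_{\omega_0}$ satisfies $c^T\Phi\xi=(dy-2\xi_2)/(d+2)$. The torque of $\Phi x^i$ on axis $i$ therefore has magnitude $\bar\tau(d+2p)/(d+2)$.

Let $\mathcal E=\{x^TQx\le1\}$ be invariant and satisfy (5). Then $x^TQx\ge\tau_i^2/\bar\tau^2$ for all $x$, and the images of the eight states under $\Phi$ lie in $\gamma\mathcal E$. Averaging over the signs gives

$$\gamma^2\ge\sum_{i=1}^3(\Phi x^i)^TQ\,\Phi x^i\ge3\Big(\frac{d+2p}{d+2}\Big)^2\longrightarrow(2+\sqrt3)^2.\qquad∎$$

### E. Proof of Corollary 1

Suppose the claim fails for invariant sets $\mathcal N_k$ with parameters $\epsilon_k\to0$ and $\Gamma_k$. Let $A$, $C$ and $P$ be given by (3), and put $s_k=\min\{\epsilon_k,\sqrt{\Gamma_k}\}$. Along a subsequence, $s_k/\epsilon_k\to a$ and $s_k/\sqrt{\Gamma_k}\to b$, with $\max\{a,b\}=1$. We have $\mathcal N_k/s_k=\{\varphi_k\le1\}$, where

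$$\varphi_k(x)=\max\Big\{\sqrt{V(s_kx)/\Gamma_k},\ \frac{s_k}{\epsilon_k}|Cx|_{\mathcal T}\Big\}.$$

These functions converge, uniformly on compact sets, to

$$\varphi(x)=\max\big\{b\sqrt{x^TPx},\ a|Cx|_{\mathcal T}\big\}.$$

The flow of (2), rescaled by $s_k$, converges to $e^{At}$. Invariance of $\mathcal N_k$ thus shows that $\varphi(x)<1$ implies $\varphi(e^{At}x)\le1$. By homogeneity, $\varphi$ is nonincreasing along the linear flow.

If $b=0$, then $\ker C$ is invariant. This is impossible, since $\tau=0$ gives $\dot\tau=-k_P\omega/2$. Hence $b>0$, and $\mathcal N_\infty=\{\varphi\le1\}$ is an invariant ellipsoid (if $a=0$) or satisfies Assumption 1.

Fix $\theta>1$ with $7\theta^3<\gamma$. Since $V\ge x^TPx$, the sets $\mathcal N_k/s_k$ are uniformly bounded. For large $k$, it follows that

$$\theta^{-1}\mathcal N_\infty\subset\mathcal N_k/s_k\subset\theta\,\mathcal N_\infty.$$

Take the ellipsoid of Theorem 1, or $\mathcal N_\infty$ itself if $a=0$. Add a small multiple of a strict Lyapunov matrix to its defining matrix. This gives an ellipsoid $\mathcal E'$ that satisfies a strict Lyapunov inequality, with $\mathcal E'\subset\mathcal N_\infty\subset7\theta\,\mathcal E'$.

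The nonlinear terms in (2) are $O(|x|^2)$, so all sufficiently small multiples of $\mathcal E'$ are invariant for (2). For large $k$, the ellipsoid $\mathcal E_k=s_k\theta^{-1}\mathcal E'$ is therefore invariant and satisfies

$$\mathcal E_k\subset\mathcal N_k\subset7\theta^3\mathcal E_k\subset\gamma\,\mathcal E_k,$$

which is a contradiction. In the principal-axis case, Theorem 2 replaces $7$ by $2+\sqrt3$ throughout. ∎
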